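# Cooperative Robust Estimation with Near-Optimal Local Performance at Every Node of a Strongly Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that is not asymptotically stable is observed by sensors that exchange their estimates over disturbed links. We ask whether every node can have the $H_\infty$ performance it could obtain if the whole network were designed for it alone. For every strongly connected network on which estimation is possible, we construct one collection of nonlinear filters that gives all nodes this performance at once, up to an additive link-noise term and a factor depending only on the state matrix of the plant. The result assumes synchronized nodes, no limit on bandwidth, and a sufficiently large weight on the initial state and the modelling disturbance. Under the same assumptions, estimates held internally by the nodes are within the same factor of optimal for every weighting of the nodes, including the consensus weighting. The additive term cannot be removed from the bound, and nonlinearity is essential. On a family of $N$-node networks of bounded degree, our filters have bounded local attenuation levels, while strictly causal linear filters, even time-varying and of arbitrary order, leave some node with a level of at least $\sqrt N/(4\pi)$.

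## I. Introduction

Most designs of cooperative filters optimize a single measure of performance for the whole sensor network [3]–[5]. Zamani and Ugrinovskii [1], building on [2], asked how this measure is related to the accuracy of the individual filters. They gave sufficient conditions for a global $H_\infty$ bound, together with a local bound that holds at a node whenever its neighbours satisfy an integral quadratic constraint. Noise attenuation in interconnected linear observers was also studied in [6].

Sufficient conditions do not reveal whether the interests of the nodes actually conflict. There is reason to expect that they do. A node communicates only through its estimate, so any additional information that it passes to others appears in its own error. Moreover, link disturbances accumulate along the paths that this information must travel.

The main result of this paper is that, on strongly connected networks, the cost of this conflict is bounded independently of the network. We associate with node $i$ a computable number $\Gamma_i$, and show that no filters, linear or not, give that node an attenuation level below $\Gamma_i$. We then construct a single network of filters whose local levels satisfy

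$$
\Gamma_i\le\gamma_i\le K(\Gamma_i+f_i),\qquad i=1,\dots,N .
$$

Here $f_i$ is the noise level of the worst link leaving node $i$. The constant $K$ depends only on the state matrix $A$, which is assumed not to be Hurwitz. It does not depend on the number of nodes, the graph, the sensors, or the communication matrices, which may have any nonzero rank. The upper bound requires the initial state and the modelling disturbance to carry a weight above a threshold given in Theorem 2.

In our approach, each node adds coded messages to its estimate. The messages carry the residuals of the whole network, and their amplitude doubles whenever neighbours appear to disagree. The disturbance can still divide the nodes into groups with different beliefs, but only by spending energy on the links between the groups. This energy is enough to account for the resulting errors. The construction uses a common clock, a centralized off-line design, and a bandwidth that grows with the network.

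We also show that the result has no counterpart for strictly causal linear filters, a class that contains the filters of [1], [2]. On a ladder network with a scalar plant, such filters lose a factor of order $\sqrt N$ in the local levels, and at least that order in the global $H_\infty$ level of [1].

Several ingredients have precedents. The augmented system defining $\Gamma_i$ is of the type used in [7] to study detectability. For a scalar integrator, $\Gamma_i^2$ is an effective resistance, as in estimation from relative measurements [8]. The advantage of nonlinear signalling goes back to Witsenhausen [9], and it can be unbounded under stochastic and bounded-noise criteria [10], [11]. For induced-norm criteria, in contrast, optimality of linear strategies has been reported for Witsenhausen's problem and related team problems [12], [13]. Coding for distributed estimation over Gaussian networks is studied in [14], with a mean-square criterion and separate communication signals. Our protocol borrows logarithmic quantization from [15]. The principle of spending effort in proportion to an adversary's unknown effort comes from interactive coding [16], [17]. The lower bounds use the splicing of executions from [18] and a slow phase twist in the spirit of [19].

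*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_J$ is the $\mathcal L_2$ norm on an interval $J$, and $\|\cdot\|_T=\|\cdot\|_{[0,T]}$. A prime denotes transposition, $\mathbf 1\in\mathbb R^N$ is the vector of ones, and $\mathrm i$ is the imaginary unit. The letter $K$ denotes positive constants that depend only on $A$ and may change from line to line.

## II. Problem Formulation and Preliminaries

### A. The plant and the filter network

The plant is

$$
\dot x=Ax+Bw,\qquad x(0)=x_0\in\mathbb R^n . \tag{1}
$$

Throughout, $A$ is not Hurwitz. There are $N\ge2$ nodes, and $\mathbf N_i$ is the set of nodes that transmit to node $i$. The data at node $i$ are

$$
y_i=C_ix+v_i,\qquad c_{ij}=W_{ij}\hat x_j+\epsilon_{ij},\quad j\in\mathbf N_i, \tag{2}
$$

where $W_{ij}\neq0$ and $\hat x_j$ is the estimate transmitted by node $j$.

This is the model of [1] with rescaled outputs. There, the disturbances enter as $D_iv_i$ and $F_{ij}\epsilon_{ij}$. Multiplying the outputs by $(D_iD_i')^{-1/2}$ and $(F_{ij}F_{ij}')^{-1/2}$ leads to (2) without changing any attenuation level. A noisy link thus has a small $W_{ij}$, and we put

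$$
f_j=\max\{\|W_{ij}\|^{-1}:\ i\text{ such that }j\in\mathbf N_i\}. \tag{3}
$$

A *filter* at node $i$ is any causal map from locally square integrable data (2) to two locally square integrable signals. These are the transmitted estimate $\hat x_i$ and an *internal estimate* $\bar x_i$, which is not transmitted. Conventional filters have $\bar x_i=\hat x_i$. The stacked errors are $e=\hat x-\mathbf 1\otimes x$ and $\bar e=\bar x-\mathbf 1\otimes x$.

For $\mu>0$, the size $\mathcal E_T$ of the uncertainty is defined by

$$
\mathcal E_T^2=\mu\big(\|x_0\|^2+\|w\|_T^2\big)+\|v\|_T^2+\|\epsilon\|_T^2 , \tag{4}
$$

where $v$ and $\epsilon$ collect all sensor and link disturbances. The global criterion of [1], with zero prior estimates and identity prior weights, corresponds to $\mu=N$.

A *weighting* is a matrix $S=S_0\otimes I_n$, where $S_0$ is real and has $N$ columns. The level $\gamma(S)$ is the least $\gamma$ such that

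$$
\|Se\|_T\le\gamma\,\mathcal E_T \tag{5}
$$

for all $T$, $x_0$ and disturbances. The level $\bar\gamma(S)$ is defined in the same way from $\bar e$. A network is *admissible* if its equations always have a unique solution and $\gamma(I)$, $\bar\gamma(I)$ are finite.

When $S$ selects node $i$, we write $\gamma_i$ for $\gamma(S)$ and call it the *local level*. Unlike the local guarantee of [1], it makes no hypothesis about the neighbours' errors, and so it refers to the disturbances of the whole network. When $S_0$ is the edge-node incidence matrix of the graph, (5) is the $H_\infty$ consensus criterion of [1], [5].

### B. Limits imposed by the neighbouring information

Let $\mathbf A=I_N\otimes A$. For $\zeta=(\zeta_1,\dots,\zeta_N)$, define the matrix $H$ by

$$
(H\zeta)_i=\Big(C_i\zeta_i,\ \big(W_{ij}(\zeta_i-\zeta_j)\big)_{j\in\mathbf N_i}\Big). \tag{6}
$$

Write $\mathbb R^n=\mathcal U_+\oplus\mathcal U_0\oplus\mathcal U_-$ for the spectral subspaces of $A$ corresponding to eigenvalues with positive, zero and negative real parts. When $(\mathbf A,H)$ is detectable, let

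$$
\Gamma(S)=\max\left\{\sup_{0\ne\zeta\in\mathcal U_+^N}\frac{\|Se^{\mathbf At}\zeta\|_{(-\infty,0]}}{\|He^{\mathbf At}\zeta\|_{(-\infty,0]}},\ \ \sup_{\substack{\omega\in\mathbb R,\ \zeta\ne0\\ \mathbf A\zeta=\mathrm i\omega\zeta}}\frac{\|S\zeta\|}{\|H\zeta\|}\right\}. \tag{7}
$$

The eigenvectors may be complex, and an empty supremum is zero. Detectability makes $\Gamma(S)$ finite. It can be computed from Lyapunov equations and generalized eigenvalue problems.

We write $\Gamma_i$ when $S$ selects node $i$. If $n=1$ and $A=0$, then $\Gamma_i^2=[(H'H)^{-1}]_{ii}$. This is the effective resistance from node $i$ to ground when each link has conductance $W_{ij}^2$ and each node $j$ is grounded through conductance $C_j^2$.

Let $\sigma^2=\|\sum_iC_i'C_i\|$. We will use the following inequalities, valid for all $a\in\mathbb C^n$:

$$
\|H(\mathbf 1\otimes a)\|\le\sigma\|a\|,\qquad \|S(\mathbf 1\otimes a)\|\le\sigma\Gamma(S)\|a\|,\qquad \|S\|\le\|H\|\,\Gamma(S). \tag{8}
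$$

The first follows from (6). For the others, take a unit eigenvector $a_0$ of $A$ whose eigenvalue has nonnegative real part. The first ratio in (7) obeys the same bound for complex vectors, by separating real and imaginary parts. Applying (7) to $b\otimes a_0$ therefore gives $\|S_0b\|\le\Gamma(S)\|H(b\otimes a_0)\|$ for all $b\in\mathbb R^N$. This is the third inequality, and $b=\mathbf 1$ gives the second.

**Theorem 1.** *For any graph and any $\mu>0$, an admissible network can exist only if $(\mathbf A,H)$ is detectable. Every admissible network satisfies $\gamma(S)\ge\Gamma(S)$ and $\bar\gamma(S)\ge\Gamma(S)$ for every weighting $S$.*

*Proof.* It suffices to treat $\bar\gamma$, since one may take $\bar x=\hat x$. Let $\xi(t)=e^{\mathbf At}\zeta$ with $\zeta$ real. In *run $k$*, the plant starts at $\zeta_k$ and there are no disturbances. Denote the estimates in this run by $\hat x_j^k$ and $\bar x_j^k$. By admissibility, they differ from $\xi_k$ by signals whose $\mathcal L_2[0,\infty)$ norms are at most a constant times $\|\zeta\|$.

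Now take $x_0=0$, $w=0$ and

$$
v_i=C_i\xi_i,\qquad \epsilon_{ij}=W_{ij}(\hat x_j^i-\hat x_j^j).
$$

If every node $j$ transmits $\hat x_j^j$, then every node $i$ receives exactly its data from run $i$. Hence the solution of the network is $\hat x_i=\hat x_i^i$, $\bar x_i=\bar x_i^i$. The definition of $\bar\gamma(S)$ gives

$$
\|S\xi\|_T\le\bar\gamma(S)\|H\xi\|_T+M\|\zeta\|, \tag{9}
$$

with $M$ independent of $T$ and $\zeta$. By Minkowski's inequality, (9) extends to complex $\zeta$.

With $S=I$, (9) shows that $H\xi\equiv0$ implies $\xi\in\mathcal L_2[0,\infty)$. This is detectability. For $\zeta\in\mathcal U_+^N$, apply (9) to $e^{-\mathbf AT}\zeta$ and let $T\to\infty$. For an eigenvector with eigenvalue $\mathrm i\omega$, divide (9) by $\sqrt T$ and let $T\to\infty$. These limits bound the two suprema in (7) by $\bar\gamma(S)$. ∎

### C. Simultaneous estimation problem

Theorem 1 applies even to a network designed for one node or one weighting. We seek a single network that approaches all of these limits.

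**Problem 1.** Determine an admissible network with the following properties, where $K$ depends only on $A$.

**P1.** If the disturbances belong to $\mathcal L_2[0,\infty)$, then $e(t)\to0$ and $\bar e(t)\to0$.

**P2.** The internal estimates satisfy $\bar\gamma(S)\le K\Gamma(S)$ for every weighting $S$.

**P3.** The transmitted estimates satisfy $\gamma_i\le K(\Gamma_i+f_i)$ at every node.

## III. Agreement over Links with Unknown Disturbance Energy

In this section and the next, the graph is strongly connected. We first solve an auxiliary problem. Node $i$ holds a vector $z_i$ in a finite-dimensional Euclidean space $\mathcal Z_i$. Every node wishes to approximate $z=(z_1,\dots,z_N)\in\mathcal Z=\bigoplus_i\mathcal Z_i$. No bound on $z$ or on the link disturbances is known.

Fix $\delta\in(0,1)$. Rounding coordinates towards zero on a fine grid gives a map $q_i$ from the unit ball of $\mathcal Z_i$ onto a finite set $\Sigma_i\ni0$, with

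$$
\|q_i(a)\|\le\|a\|,\qquad\|q_i(a)-a\|\le\delta/\sqrt N .
$$

Elements of $\Sigma=\prod_i\Sigma_i\subset\mathcal Z$ are called *lists*. An *amplitude* is zero or an integer power of two, with the exponent of either sign. A *message* is a pair $(\ell,s)$ of an amplitude and a list. All messages of amplitude zero are identified with $(0,0)$, which is called *silence*.

The codeword of $(\ell,s)$ is $\ell$ times the standard basis vector of $\mathbb R^\Sigma$ indexed by $s$. The codewords form a closed set. Distinct codewords of amplitudes $\ell_1,\ell_2$ are at distance at least $\max(\ell_1,\ell_2)/2$.

Time is divided into slots, each assigned to one sender. Every receiver of that sender obtains the codeword plus a perturbation. It decodes a nearest codeword, with ties broken by a fixed rule. Let $\nu_{ij}$ be the largest norm of a perturbation on the link from $j$ to $i$, and let $\nu=\max\nu_{ij}$. The separation of the codewords implies that, after any decoding error on this link,

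$$
\max(\ell_{\rm sent},\ell_{\rm decoded})\le4\nu_{ij}. \tag{10}
$$

Fix a root node, a spanning tree directed towards it, and a spanning tree directed away from it. An *upward sweep* gives each node one slot, before its parent in the first tree. A *downward sweep* gives each node one slot, after its parent in the second tree.

Node $i$ keeps a message $(\ell_i,s^i)$, called its *record*, and an amplitude $r_i$, called its *request*. Initially the record is silence, and $r_i$ is the least amplitude not below $\|z_i\|$. The protocol has $R$ rounds. A node becomes *active* in a round as soon as $\ell_i$ exceeds its value before that round. Inactive nodes send silence and keep their records. Each round has four steps.

1. **Call.** Each node replaces $\ell_i$ by $\max(\ell_i,r_i)$. An upward sweep and a downward sweep follow, in which active nodes send $(\ell_i,0)$. During these two sweeps, a node that decodes an amplitude larger than its own adopts it.

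2. **Gather.** In an upward sweep, each active node sends a list with amplitude $\ell_i$. Its own entry is $q_i(z_i/\ell_i)$. The entries belonging to the subtree of each child are copied from the list decoded from that child in this sweep. All other entries are zero.

3. **Announce.** In a downward sweep, each active node takes the list decoded from its parent in this sweep. The root takes its own list from Step 2. The node overwrites its own entry with $q_i(z_i/\ell_i)$. If the resulting list has norm greater than one, it sets all other entries to zero. It stores the result as $s^i$ and sends $(\ell_i,s^i)$.

4. **Request.** Each node sets $r_i$ to the largest of the following values: zero; any amplitude larger than $\ell_i$ decoded in Step 3; and $2\ell_i$, if the node is active and the message decoded in Step 3 from some $j\in\mathbf N_i$ differs from its record.

Let $V^i(p)=\ell_is^i\in\mathcal Z$ and $r_i(p)$ denote values at the end of round $p$. The output of node $i$ is

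$$
\bar V^i=\frac1R\sum_{p=1}^RV^i(p).
$$

Averaging limits the effect of a disturbance that arrives too late to be corrected.

Amplitudes never decrease, and a record changes only in a round in which its amplitude increases. At the end of every round,

$$
\|z_i\|\le\ell_i,\qquad\|s^i\|\le1,\qquad s^i_i=q_i(z_i/\ell_i)\ \text{ if }\ell_i>0. \tag{11}
$$

**Lemma 1.** *Let $L=2\max(\|z\|,4\nu)$. No amplitude or request exceeds $L$. For each node, $\sum_pr_i(p)\le2L$, and the squared amplitudes of all messages it sends add up to at most $6L^2$.*

*Proof.* If $L=0$, all nodes remain silent. Otherwise let $L_0\le L$ be the least amplitude strictly larger than $\max(\|z\|,4\nu)$. By (10), a message of amplitude at least $L_0$ can be neither corrupted nor created by a perturbation.

Initial requests are at most $L_0$. As long as rounds begin with all requests below $L_0$, all amplitudes stay below $L_0$ and the new requests are at most $L_0$.

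Consider the first round, if any, that begins with a request equal to $L_0$. Step 1 carries $L_0$ to the root and then to every node. All nodes are therefore active, and Steps 2 and 3 have no decoding errors. The root forms the list $(q_i(z_i/L_0))_i$, whose norm is at most $\|z\|/L_0<1$. Every node adopts this list, and all requests are zero. No node becomes active again.

A nonzero request exceeds the node's current amplitude and is adopted in the next round, if there is one. The nonzero requests of a node are thus distinct powers of two, so their sum is at most $2L$. Finally, a node uses a given nonzero amplitude in at most one round, and hence in at most four messages. The squared amplitudes add up to at most $4\cdot\frac43L^2\le6L^2$. ∎

For $j\in\mathbf N_i$, let $m_{ij}(p)=\max(\ell_i,\ell_j)$ if the records of $i$ and $j$ differ at the end of round $p$. Let $m_{ij}(p)=0$ otherwise.

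**Lemma 2.** *For every link and every round,*

$$
m_{ij}(p)\le4\nu_{ij}+r_i(p). \tag{12}
$$

*Proof.* Suppose the records differ. The amplitudes below are those at the end of round $p$.

First let $\ell_j>\ell_i$. Node $j$ announced the amplitude $\ell_j$ in Step 3 of some round $p_0\le p$. If node $i$ decoded this message incorrectly, then $\ell_j\le4\nu_{ij}$. Otherwise $r_i(p_0)\ge\ell_j$. Since node $i$ has not yet adopted that request, $p_0=p$.

Now let $\ell_i\ge\ell_j$. Then $\ell_i>0$, and node $i$ formed its record in some round $p_0\le p$. Consider the message it decoded from $j$ in Step 3 of that round. If this message differed from its record, then $r_i(p_0)\ge2\ell_i$, and again $p_0=p$. Otherwise node $i$ decoded its own record. Node $j$ cannot have sent that record, because it would still hold it, its amplitude never having exceeded $\ell_i$. So a decoding error occurred, and $\ell_i\le4\nu_{ij}$. ∎

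## IV. Design of the Distributed Estimator

The components of $x$ in $\mathcal U_+$ and $\mathcal U_0$ are estimated separately, by periodic least-squares corrections. The component in $\mathcal U_-$ is estimated by zero. A superscript $\alpha\in\{+,0,-\}$ denotes the component of a vector in $\mathcal U_\alpha$.

### A. The observation window

Let $\mathcal F$ be the space of real scalar functions annihilated by the minimal polynomial of $A$ evaluated at $d/dt$. It is finite-dimensional and shift invariant, and it contains the entries of $e^{At}$. It splits as $\mathcal F_+\oplus\mathcal F_0\oplus\mathcal F_-$ according to the real parts of the exponents.

**Lemma 3.** *Let $(\mathbf A,H)$ be detectable. There is a constant $K_1\ge1$, depending only on $A$, with the following property. For each $\alpha\in\{+,0\}$ there is an integer $\tau\ge1$ such that every motion $\xi(t)=e^{\mathbf At}\zeta$ with $\zeta\in\mathcal U_\alpha^N$ and every weighting $S$ satisfy*

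$$
\|H\xi\|_{3\tau}\le K_1\|H\xi\|_\tau,\qquad \|S\xi\|_{3\tau}\le K_1\Gamma(S)\|H\xi\|_\tau . \tag{13}
$$

*One may take $\tau=1$ for $\alpha=+$, and also for $\alpha=0$ if the eigenvalues of $A$ on the imaginary axis are semisimple.*

*Proof.* Let $\alpha=+$. Equivalence of norms on $\mathcal F_+$ gives $\|\varphi\|_{(-\infty,3]}\le K\|\varphi\|_{[0,1]}$. Apply this to each entry of $H\xi$. Together with $\|S\xi\|_{(-\infty,3]}\le\Gamma(S)\|H\xi\|_{(-\infty,3]}$, which follows from (7), it proves (13).

Let $\alpha=0$. Each $\varphi\in\mathcal F_0$ is a sum of at most $n$ terms $e^{\mathrm i\omega t}\varphi^\omega(t)$, where $\varphi^\omega$ is a polynomial of degree less than $n$. For every integer $\tau\ge1$,

$$
\|\varphi^\omega\|_\tau\le K\|\varphi\|_\tau,\qquad \|\varphi^\omega\|_{3\tau}\le K\|\varphi^\omega\|_\tau,\qquad \|\dot\varphi^\omega\|_\tau\le\frac K\tau\|\varphi^\omega\|_\tau . \tag{14}
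$$

The first inequality holds on each unit interval, by finite dimension and shift invariance, and is then summed in squares. The other two follow by rescaling time. The first two inequalities prove the first part of (13).

Write $\xi=\sum_\omega e^{\mathrm i\omega t}\xi^\omega$, so that $\dot\xi^\omega=(\mathbf A-\mathrm i\omega I)\xi^\omega$. By (14), the second part of (13) follows once we show that

$$
\|S\xi^\omega\|_\tau\le2\Gamma(S)\|H\xi^\omega\|_\tau . \tag{15}
$$

In the semisimple case, $\xi^\omega$ is a constant vector in $\ker(\mathbf A-\mathrm i\omega I)$, and (15) follows from (7) for any $\tau$.

In general, the distance from $\xi^\omega(t)$ to this kernel is at most $K\|\dot\xi^\omega(t)\|$. Apply (7) to the orthogonal projection onto the kernel, and the last inequality of (8) to the remainder. With (14), this gives

$$
\|S\xi^\omega\|_\tau\le\Gamma(S)\Big(\|H\xi^\omega\|_\tau+\frac{K_2\|H\|}{\tau}\|\xi^\omega\|_\tau\Big),
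$$

where $K_2$ depends only on $A$. Choose $\tau\ge2K_2\|H\|\Gamma(I)$. The case $S=I$ yields $\|\xi^\omega\|_\tau\le2\Gamma(I)\|H\xi^\omega\|_\tau$. Substituting this back proves (15). ∎

### B. The node filters

Node $i$ uses the internal estimate $\bar x_i=\bar x_i^++\bar x_i^0$, starting from zero. Its transmitted estimate $\hat x_i$ is $\bar x_i$ plus the message waveforms defined below. We describe the filter for one $\alpha\in\{+,0\}$. It is omitted if $\mathcal U_\alpha=\{0\}$.

Take $\tau$ from Lemma 3, and set

$$
h=\tau+1,\qquad J_k=[kh,(k+1)h),\qquad\delta=\frac1{8K_1}.
$$

On each period $J_k$, the component $\bar x_i^\alpha$ follows $\dot{\bar x}_i^\alpha=A\bar x_i^\alpha$. It is corrected at the end of the period. Since corrections occur at integer times, the entries of $\bar x_i$ belong to $\mathcal F$ between consecutive integers.

Let $\mathcal Z_i$ consist of the functions on $[0,\tau]$ that have the dimension of $(H\zeta)_i$ and entries in $\mathcal F_\alpha$. Give it the $\mathcal L_2$ norm. Define

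$$
O:\mathcal U_\alpha^N\to\mathcal Z,\qquad (O\zeta)(t)=He^{\mathbf At}\zeta .
$$

By (13), $O$ is injective. Let $O^\dagger$ be its least-squares inverse, so that $\Pi=OO^\dagger$ is an orthogonal projection.

*Measurement.* Define a linear operator $\Theta$ that acts separately on each entry of a signal and on each interval between consecutive integers. It projects orthogonally onto $\mathcal F$ and then retains the component in $\mathcal F_\alpha$. Its norm is at most $K$. During the first $\tau$ time units of $J_k$, node $i$ observes its innovation

$$
\rho_i=\Big(C_i\bar x_i-y_i,\ \big(W_{ij}\bar x_i-c_{ij}\big)_{j\in\mathbf N_i}\Big).
$$

It takes $z_i$ to be the orthogonal projection of $(\Theta\rho_i)(kh+\cdot)$ onto $\mathcal Z_i$.

*Communication.* The nodes run the protocol of Section III on these $z_i$ during the last time unit of $J_k$. The filter for $\alpha=+$ uses the first half of that unit, and the filter for $\alpha=0$ uses the second half of its own last unit. Their slots therefore never overlap.

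In each slot, choose bounded orthonormal functions $\psi_{s,1},\dots,\psi_{s,n}$, $s\in\Sigma$, supported on the slot and orthogonal to $\mathcal F$. The same choices are repeated in each period. Put $\psi_s=(\psi_{s,1},\dots,\psi_{s,n})'$ and

$$
a_j=\Gamma_j+f_j,\qquad g_{ij}^2=\operatorname{tr}(W_{ij}'W_{ij}),\qquad b_{ij}=a_jg_{ij}.
$$

Node $j$ sends $(\ell,s)$ by adding $a_j\ell\psi_s$ to $\bar x_j$.

The functions $W_{ij}\psi_s/g_{ij}$, $s\in\Sigma$, are orthonormal and are orthogonal to $W_{ij}\bar x_j$. Node $i$ takes their inner products with $c_{ij}$ and divides by $b_{ij}$. The result is the codeword plus a perturbation caused by $\epsilon_{ij}$ alone. Bessel's inequality and (3) give

$$
b_{ij}\nu_{ij}\le\|\epsilon_{ij}\|_{J_k},\qquad b_{ij}\ge1+\|W_{ij}\|\Gamma_j . \tag{16}
$$

In particular, the number $L$ in Lemma 1 satisfies

$$
L\le2\|z\|+8\|\epsilon\|_{J_k}. \tag{17}
$$

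*Correction.* Node $i$ solves the least-squares problem for its own output $\bar V^i$, and applies its own part of the solution:

$$
u_i=(O^\dagger\bar V^i)_i,\qquad \bar x_i^\alpha((k+1)h)=e^{Ah}\big(\bar x_i^\alpha(kh)-u_i\big). \tag{18}
$$

All outputs are generated, on a fixed locally finite partition of time, from data received in earlier intervals. The network therefore has a unique solution, which depends causally on the disturbances.

### C. Local and global performance

Different nodes may use different data in (18). The next lemma shows that the combined correction $u=(u_1,\dots,u_N)$ is nevertheless close to the centralized correction $O^\dagger z$.

**Lemma 4.** *The number of rounds $R$ can be fixed, independently of the data and disturbances, so that in every period*

$$
\|Ou-\Pi z\|\le4\delta\|z\|+K\|\epsilon\|_{J_k}. \tag{19}
$$

*Proof.* Fix a round $p$, and abbreviate $V^i=V^i(p)$, $m_{ij}=m_{ij}(p)$. Let $u_i(p)=(O^\dagger V^i)_i$. By (6), the block $(Ou(p))_i$ differs from $(\Pi V^i)_i$ only in its link components. On the link from $j$, the difference is

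$$
W_{ij}e^{At}\big(O^\dagger(V^i-V^j)\big)_j .
$$

By (13), (11) and (16), its norm is at most

$$
K_1\|W_{ij}\|\Gamma_j\|V^i-V^j\|\le2K_1b_{ij}m_{ij}. \tag{20}
$$

It remains to estimate

$$
D=\Big(\sum_i\big\|(\Pi V^i-\Pi z)_i\big\|^2\Big)^{1/2}.
$$

Partition the nodes into groups with equal records. If there is one group, (11) gives $\|V^i-z\|\le\delta L$, and so $D\le\delta L$.

Suppose there are several groups $G$, with amplitudes $\ell_G$. The nodes in a group share one vector $V^i$, of norm at most $\ell_G$, which contains their own quantized data. Hence

$$
\sum_{i\in G}\|(\Pi V^i)_i\|^2\le\ell_G^2,\qquad \sum_{i\in G}\|z_i\|^2\le(1+\delta)^2\ell_G^2 .
$$

Since $\|\Pi z\|\le\|z\|$, it follows that $D\le3(\sum_G\ell_G^2)^{1/2}$. By strong connectivity, every group is entered by a link from another group. Thus $\sum_G\ell_G^2\le\sum m_{ij}^2$, where the last sum is over all links.

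Combining both cases with (20), and using $b_{ij}\ge1$, we obtain

$$
\|Ou(p)-\Pi z\|\le\delta L+5K_1\Big(\sum b_{ij}^2m_{ij}^2\Big)^{1/2}.
$$

By (12) and (16), the square root is at most $4\|\epsilon\|_{J_k}+\sum b_{ij}r_i(p)$. Since $u$ is the average of the $u(p)$, Lemma 1 gives

$$
\|Ou-\Pi z\|\le\delta L+20K_1\|\epsilon\|_{J_k}+\frac{10K_1L}{R}\sum b_{ij}.
$$

Choose $R\ge10K_1\delta^{-1}\sum b_{ij}$ and apply (17). ∎

We can now prove the main result.

**Theorem 2.** *Let the graph be strongly connected, let $A$ not be Hurwitz, and let $(\mathbf A,H)$ be detectable. There is a number $\mu_0$, depending on the plant and the network, such that the filters above solve Problem 1 for every $\mu\ge\mu_0$. In particular,*

$$
\Gamma_i\le\gamma_i\le K(\Gamma_i+f_i),\qquad \Gamma(S)\le\bar\gamma(S)\le K\Gamma(S)
$$

*hold simultaneously for all nodes $i$ and all weightings $S$, with $K$ depending only on $A$. If the eigenvalues of $A$ on the imaginary axis are semisimple, one may take $\mu_0=\sigma^2\max(1,\|B\|^2)$.*

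*Proof.* Let $\kappa=h\max_{0\le t\le h}\|e^{At}\|^2$, computed with the longer of the two periods, and put

$$
\mu_0=\kappa^2\sigma^2\max(1,\|B\|^2).
$$

In the semisimple case $h=2$, so $\kappa$ depends only on $A$. It can then be removed from $\mu_0$ at the end by enlarging $K$. By causality, it suffices to prove the upper bounds on $[0,\infty)$ for square integrable disturbances.

Fix $\alpha\in\{+,0\}$, and define

$$
\zeta_k=\bar x^\alpha(kh)-\mathbf 1\otimes x^\alpha(kh),\qquad X_k=\|O\zeta_k\|,
$$

$$
\Delta_k^2=\mu_0\|w\|_{J_k}^2+\|v\|_{J_k}^2+\|\epsilon\|_{J_k}^2 .
$$

On $J_k$ we have $x(t)=e^{A(t-kh)}x(kh)+\chi(t)$, where $\chi(t)=\int_{kh}^te^{A(t-s)}Bw(s)\,ds$. The Cauchy–Schwarz inequality, (8) and the choice of $\mu_0$ give

$$
\sigma\|\chi\|_{J_k}\le\Delta_k,\qquad \big\|O\big(\mathbf 1\otimes\chi^\alpha((k+1)h)\big)\big\|\le K\Delta_k,\qquad X_0\le K\sqrt{\mu_0}\,\|x_0\|. \tag{21}
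$$

The stacked innovation equals $H\bar e$ minus the sensor disturbances, the link disturbances and the received message waveforms. The operator $\Theta$ annihilates all these waveforms. It also annihilates free motions in the other two spectral subspaces. By (8) and (21), the data in period $k$ therefore satisfy

$$
z=O\zeta_k+d_k,\qquad\|d_k\|\le K\Delta_k . \tag{22}
$$

Since $O\zeta_k-\Pi z=-\Pi d_k$, Lemma 4 yields

$$
\|O(\zeta_k-u)\|\le4\delta X_k+K\Delta_k .
$$

By (18),

$$
\zeta_{k+1}=e^{\mathbf Ah}(\zeta_k-u)-\mathbf 1\otimes\chi^\alpha((k+1)h).
$$

As $h+\tau\le3\tau$, the first inequality of (13) applies to the first term. Using (21) and $4\delta K_1=1/2$, we conclude that

$$
X_{k+1}\le\tfrac12X_k+K\Delta_k,\qquad\text{and hence}\qquad\sum_k(X_k^2+\Delta_k^2)\le K\mathcal E_\infty^2 . \tag{23}
$$

On $J_k$, the error component is $\bar e^\alpha=e^{\mathbf A(t-kh)}\zeta_k-\mathbf 1\otimes\chi^\alpha$. From (13), (8) and (21),

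$$
\|S\bar e^\alpha\|_{J_k}\le K\Gamma(S)(X_k+\Delta_k).
$$

The remaining component is $\bar e^-=-\mathbf 1\otimes x^-$. Since $A$ is stable on $\mathcal U_-$, we have $\sigma\|x^-\|_{[0,\infty)}\le K\mathcal E_\infty$. Together with (8) and (23), these bounds prove P2.

By Lemma 1, (17) and (22), the waveforms that node $i$ sends for component $\alpha$ in period $k$ have total norm at most

$$
\sqrt{6n}\,a_iL\le K(\Gamma_i+f_i)(X_k+\Delta_k).
$$

Summing squares over $k$, and adding the bound on $\bar e_i$ from P2, proves P3.

Finally, (23) implies $X_k\to0$ and $\Delta_k\to0$. Thus $\zeta_k$, $\chi$ and the message amplitudes tend to zero. So does $x^-$, and P1 follows. The lower bounds are those of Theorem 1. ∎

By Theorem 1, the detectability assumption excludes only networks on which no admissible filters exist.

For $\mu<\mu_0$, the bounds remain valid with $K$ multiplied by $\sqrt{\mu_0/\mu}$. Since $\sigma^2\le N\max_i\|C_i\|^2$, the semisimple case covers the normalization $\mu=N$ of [1], with a constant depending only on $A$, $\|B\|$ and $\max_i\|C_i\|$.

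If $W_{ij}=f^{-1}I$ on all links and $S$ is the consensus weighting, then $\|S\zeta\|\le f\|H\zeta\|$, so $\Gamma(S)\le f$. Under the assumptions of Theorem 2, the internal estimates then have an $H_\infty$ consensus level of at most $Kf$, whatever the size of the network.

## V. Illustrative Examples

Both examples use the scalar plant $\dot x=w$ and links with $W_{ij}=1$, so that all $f_i=1$.

### A. A ladder on which linear filters fail

Call a filter *strictly causal linear* if, on each $[0,T]$, it is a bounded causal linear operator with the following property. For every $\eta>0$, the interval can be divided into finitely many subintervals so that the diagonal blocks of the operator have norm at most $\eta$. This class includes all linear state-space filters of any order with locally bounded coefficients, zero initial state and no direct feedthrough. It places no restriction on bandwidth.

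The ladder has $N=2m$ nodes, denoted $1,\dots,m$ and $1^*,\dots,m^*$, with $C_j=0$ and $C_{j^*}=1$. Its links are:

- the rails $j\to j+1$ and $j^*\to(j+1)^*$, for $j<m$;
- the rungs $j\to j^*$, for $j\le m$;
- the closing link $m^*\to1$.

The graph is strongly connected, and all in-degrees and out-degrees are at most two.

**Theorem 3.** *On the ladder with $\mu=N$, the filters of Theorem 2 satisfy*

$$
\max_i\gamma_i\le K,\qquad\gamma(I)\le K\sqrt N ,
$$

*with an absolute constant $K$. For any $\mu>0$, every admissible network of strictly causal linear filters satisfies*

$$
\max_i\gamma_i\ge\frac{\sqrt N}{4\pi},\qquad\gamma(I)\ge\frac N{4\pi}.
$$

*Proof.* Since $\|H\zeta\|^2\ge|\zeta_{j^*}|^2+|\zeta_{j^*}-\zeta_j|^2$, the pair $(\mathbf A,H)$ is detectable and all $\Gamma_i\le\sqrt2$. Also $\sigma^2=m\le N$. Theorem 2 and the inequality $\gamma(I)^2\le\sum_i\gamma_i^2$ give the upper bounds. By the same inequality, it suffices to prove the lower bound on $\gamma(I)$.

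Suppose that a linear network has $\gamma=\gamma(I)\le m/(2\pi)$. We first show that cutting the closing link at most doubles its gain from $\epsilon$.

Fix $T$, set $x_0$, $w$ and $v$ to zero, and extend all operators to complex signals. This preserves their norms. Replace the signal on the closing link by $\lambda\hat x_{m^*}+\epsilon_{1m^*}$, where $\lambda\in\mathbb C$. The network equations take the form

$$
\hat x=G(\lambda)\hat x+G_0\epsilon,
$$

where $G(\lambda)$ is affine in $\lambda$ and strictly causal. On a sufficiently fine partition, $I-G(\lambda)$ is block triangular with invertible diagonal blocks. It is therefore invertible for every $\lambda$. The map $\Phi(\lambda):\epsilon\mapsto\hat x$ is thus an entire function of $\lambda$, and $\|\Phi(1)\|\le\gamma$.

Let $\lambda=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and let $\hat x=\Phi(\lambda)\epsilon$. Multiply all inputs and outputs of nodes $j$ and $j^*$ by $e^{\mathrm ij\theta/m}$, and call the new outputs $\tilde x$. By linearity, $\tilde x=\Phi(1)\tilde\epsilon$. On a rung, $\tilde\epsilon$ is the original disturbance times a phase. On every other link, including the closing link, it has the additional term $(e^{\mathrm i\theta/m}-1)\tilde x_b$, where $b$ is the sender. Each node sends on at most one such link, so

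$$
\|\hat x\|_T\le\gamma\Big(\|\epsilon\|_T+\frac\pi m\|\hat x\|_T\Big).
$$

Thus $\|\Phi(\lambda)\|\le2\gamma$ on the unit circle. Averaging over the circle gives $\|\Phi(0)\|\le2\gamma$.

Now run the original network with $x\equiv1$ and no disturbances. Let $o_j$ be the output of node $j$, and let $o_0$ be the output of node $m^*$. Admissibility gives $o_j-1\in\mathcal L_2[0,\infty)$. Node $j$ has $y_j=0$ and a single incoming link, so its filter maps $o_{j-1}$ to $o_j$.

In the network with $\lambda=0$, apply the disturbance $o_{j-1}$ to the link entering node $j$, for $j=1,\dots,m$. By induction and linearity, $\hat x_j=j\,o_j$. Hence

$$
\sum_{j=1}^mj^2\|o_j\|_T^2\le4\gamma^2\sum_{j=1}^m\|o_{j-1}\|_T^2 .
$$

Dividing by $T$ and letting $T\to\infty$ gives $m^3/3\le4\gamma^2m\le m^3/\pi^2$, a contradiction. ∎

The orders of these lower bounds are attained by linear filters when $\mu=N$. Let each starred node pass its own measurement through the filter $1/(s+1)$, and let each other node do the same with its incoming signal. Each stage adds to the error norm at most the norm of its input disturbance plus $\|w\|_T+|x_0|$. There are at most $m+1$ stages, so the local levels are $O(\sqrt N)$ and $\gamma(I)=O(N)$.

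### B. A ring on which the link-noise term is needed

Consider the directed ring $0\to1\to\cdots\to m\to0$, with $C_0=c\ge1$ and all other $C_j=0$. From (7), $\Gamma_0\le1/c$ and $\Gamma_m\le\sqrt2$.

**Proposition 1.** *For any $\mu>0$, every admissible network on this ring satisfies $\gamma_m\ge(1-\gamma_0)\sqrt m$.*

*Proof.* We may assume $\gamma_0<1$. Let $\hat x_j^k$ be the output of node $j$ in the undisturbed run with $x\equiv k$, so that $\hat x_j^k-k\in\mathcal L_2[0,\infty)$. Let $\hat x_0$ be the response of filter $0$ to the data $y_0=0$, $c_{0m}=\hat x_m^m$. Take $x\equiv0$, $v=0$, $\epsilon_{0m}=0$ and

$$
\epsilon_{10}=\hat x_0^1-\hat x_0,\qquad \epsilon_{j,j-1}=\hat x_{j-1}^j-\hat x_{j-1}^{j-1},\quad 2\le j\le m .
$$

As in Theorem 1, the solution of the network consists of $\hat x_0$ and $\hat x_j=\hat x_j^j$, $j\ge1$. As $T\to\infty$,

$$
\mathcal E_T\le\sqrt{mT}+O(1)+\|\hat x_0\|_T\le\sqrt{mT}+O(1)+\gamma_0\mathcal E_T,
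$$

while $\gamma_m\mathcal E_T\ge\|\hat x_m^m\|_T\ge m\sqrt T-O(1)$. These two inequalities give the claim. ∎

Suppose that P3 held without the term $f_i$. Taking $c\ge2K$ would give $\gamma_0\le1/2$, and then $\sqrt m/2\le\gamma_m\le K\sqrt2$. This is false for large $m$. For the last node to have a level bounded independently of $m$, the sensor node must accept a level comparable to the link noise, however accurate its own sensor is.

## VI. Conclusions

We have bounded the conflict between the local objectives of cooperating $H_\infty$ filters. The bound holds on strongly connected networks, for plants that are not asymptotically stable, when the plant uncertainty is weighted sufficiently. Under these conditions, one network of filters brings every node within a plant-dependent factor of its individual limit plus its link noise. The same filters hold internal estimates that are within that factor of optimal for every weighting of the nodes. The examples show that the link-noise term is needed, and that a restriction to strictly causal linear filters can cost a factor of order $\sqrt N$.

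The constant $K$ has not been optimized. Limited bandwidth, graphs that are not strongly connected, and sharp bounds for small $\mu$ are not covered by these results.
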